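**A Short Proof of Global Convergence of the Gauss-Seidel HALS Algorithm for Nonnegative Matrix Factorization**

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The Gauss-Seidel HALS algorithm of Kimura and Takahashi computes a nonnegative matrix factorization with sparseness and smoothness terms while keeping every variable at or above a positive constant. Its authors showed, by four lemmas and Zangwill's theorem, that the sequence of solutions has a limit point and that all limit points are stationary points of the problem with this lower bound. In this paper, we prove the same theorem from one elementary lemma: an update leaves the updated entry satisfying its own stationarity condition exactly. This fact shows both that the steps vanish and that the limit points are stationary. No subproblem, optimality theorem or general convergence theorem is used, and the order in which the entries are updated may change from round to round. We also bound the number of rounds needed to meet the stopping condition of Kimura and Takahashi.

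**key words:** *nonnegative matrix factorization, Gauss-Seidel HALS algorithm, global convergence, complementarity, finite termination*

## 1. Introduction

Nonnegative Matrix Factorization (NMF) [1] approximates an $M\times N$ nonnegative matrix $\mathbf X$ by $\mathbf W\mathbf H^{\mathrm T}$, where $\mathbf W$ and $\mathbf H$ are nonnegative matrices of sizes $M\times K$ and $N\times K$. A standard method for computing it is the hierarchical alternating least squares (HALS) algorithm of Cichocki et al. [2], [3]. When $\mathbf H$ should be sparse and smooth, and a lower bound $\epsilon>0$ is imposed to prevent division by zero, the problem to be solved is

$$
\begin{array}{ll}
\text{minimize} & f(\mathbf W,\mathbf H)=\dfrac12\|\mathbf X-\mathbf W\mathbf H^{\mathrm T}\|_{\mathrm F}^2+\alpha_{\rm sp}\|\mathbf H\|_1+\dfrac{\alpha_{\rm sm}}2\|\mathbf L\mathbf H\|_{\mathrm F}^2\\[2mm]
\text{subject to} & W_{mk}\ge\epsilon,\quad H_{nk}\ge\epsilon\quad\text{for all } m,n,k.
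\end{array}\tag{1}
$$

Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, $\|\mathbf H\|_1=\sum_{n,k}|H_{nk}|$, $\mathbf L$ is a real $T\times N$ matrix, and $\alpha_{\rm sp},\alpha_{\rm sm}\ge0$.

Kimura and Takahashi [4] found that the HALS update for (1) can increase $f$, and replaced it with the Gauss-Seidel HALS (GSHALS) algorithm. Their main theorem is its global convergence: from any feasible initial solution, the generated sequence has a convergent subsequence, and every such subsequence tends to a stationary point of (1). Their proof rests on Zangwill's theorem [5]. The conclusion can also be reached through the theory of block coordinate descent, either by a proposition of Bertsekas [6], as has been done for other HALS algorithms [7]–[9], or by the analysis of Xu and Yin [10], [11].

All of these arguments show that a limit point solves a family of subproblems, and then convert this into stationarity. Our aim is a proof without that detour. Stationarity is by definition a list of closed conditions, one for each entry, and the update formula for an entry enforces the condition of that entry. Each round therefore visits every one of finitely many closed sets whose intersection is the set of stationary points. Since the movement within a round tends to zero, a limit point lies in all of them.

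The ingredients have earlier sources. Enforcing one complementarity condition at a time is the principle of the projected Gauss-Seidel methods for convex quadratic programming [12], [13]. Summing the decreases of the objective to show that neighboring iterates have the same limit points is a standard device, and its use in [10], [11] is the closest earlier work. The boundedness estimate is that of [4, Lemma 4], and is reproved below. Our contribution is to show that these elementary facts alone give the whole theorem. No cited result is used in the proofs.

## 2. NMF with Sparseness and Smoothness Constraints

### 2.1 GSHALS Algorithm

We write $\mathbf w_k$ and $\mathbf h_k$ for the $k$-th columns of $\mathbf W$ and $\mathbf H$, and put $h_{kn}=H_{nk}$. Let $\mathbf R_k=\mathbf X-\sum_{j\ne k}\mathbf w_j\mathbf h_j^{\mathrm T}$, and let $\mathbf r_{kn}$ be its $n$-th column. The update rule [4, (10) and (16)] is

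$$
\mathbf w_k\leftarrow\left[\frac{\mathbf R_k\mathbf h_k}{\mathbf h_k^{\mathrm T}\mathbf h_k}\right]_{\epsilon+},\tag{2}
$$

$$
h_{kn}\leftarrow\left[\frac{\mathbf r_{kn}^{\mathrm T}\mathbf w_k-\alpha_{\rm sp}-\alpha_{\rm sm}\sum_tL_{tn}\sum_{\tilde n\ne n}L_{t\tilde n}h_{k\tilde n}}{\mathbf w_k^{\mathrm T}\mathbf w_k+\alpha_{\rm sm}\sum_tL_{tn}^2}\right]_{\epsilon+},\tag{3}
$$

where $[\,\cdot\,]_{\epsilon+}=\max\{\epsilon,\cdot\}$ entrywise. A *round* applies (2) once for each $k$ and (3) once for each $(k,n)$, always with the latest values of the variables. In [4] all rounds use the same order. We allow any order in each round.

We collect the $P=(M+N)K$ entries of $\mathbf W$ and $\mathbf H$ in a vector $\mathbf z$, and denote the solution after $l$ rounds by $\mathbf z^{(l)}$. The feasible region of (1) is $\mathcal F_\epsilon=[\epsilon,\infty)^P$. For positive $\mathbf z$, the function $f$ is a nonnegative polynomial, and we put $g_i=\partial f/\partial z_i$. Written entry by entry, the definition of the set $\mathcal S_\epsilon$ of stationary points [4, (17)–(20)] reads

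$$
\mathcal S_\epsilon=\bigcap_{i=1}^P\mathcal C_i,\qquad
\mathcal C_i=\{\mathbf z\in\mathcal F_\epsilon\mid g_i(\mathbf z)\ge0,\ \ g_i(\mathbf z)(z_i-\epsilon)=0\}.\tag{4}
$$

Each $\mathcal C_i$ is closed because $g_i$ is continuous.

### 2.2 Existing Approaches to Global Convergence

For later comparison, we recall what the known approaches require besides boundedness of the sequence.

The proof in [4] first identifies the updates with the unique optimal solutions of subproblems. It then shows by Lagrange multipliers that a point is stationary if and only if it solves all the subproblems, and deduces that a round strictly decreases $f$ outside $\mathcal S_\epsilon$. Finally, it regards a round as a continuous mapping and applies Zangwill's theorem.

The approach in [7]–[9] also identifies the updates with unique optimal solutions, and then cites [6, Proposition 2.7.1]. It is brief because the limit argument is contained in that proposition. The proof of the proposition shows, block after block, that the steps vanish along the subsequence and that the limit point solves the subproblem, and it ends with the first-order optimality condition.

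Xu and Yin [10], [11] show that the squared step lengths have a finite sum. They then pass to the limit in each subproblem, find that the limit point solves the limiting subproblem, and apply the first-order optimality condition. See Proposition 2.2 and Theorem 2.3 in the arXiv version of [11].

## 3. Analysis of GSHALS Algorithm

### 3.1 Property of Update Rule

Since $\mathbf X-\mathbf W\mathbf H^{\mathrm T}=\mathbf R_k-\mathbf w_k\mathbf h_k^{\mathrm T}$, differentiation gives

$$
\frac{\partial f}{\partial W_{mk}}=(\mathbf h_k^{\mathrm T}\mathbf h_k)\,W_{mk}-(\mathbf R_k\mathbf h_k)_m,
$$

$$
\frac{\partial f}{\partial h_{kn}}=\Big(\mathbf w_k^{\mathrm T}\mathbf w_k+\alpha_{\rm sm}\sum_tL_{tn}^2\Big)h_{kn}-\Big(\mathbf r_{kn}^{\mathrm T}\mathbf w_k-\alpha_{\rm sp}-\alpha_{\rm sm}\sum_tL_{tn}\sum_{\tilde n\ne n}L_{t\tilde n}h_{k\tilde n}\Big).
$$

The coefficients are the denominators and numerators in (2) and (3). Thus, for every entry, the derivative and the update have the form

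$$
g_i(\mathbf z)=az_i-b,\qquad z_i\leftarrow\max\{\epsilon,\,b/a\},\tag{5}
$$

where $a$ and $b$ depend only on the other entries, and $a\ge\epsilon^2$ on $\mathcal F_\epsilon$. The right-hand side of (2) does not involve $\mathbf w_k$, so (2) is the same as $M$ successive updates of single entries. A round therefore applies (5) exactly once to each entry.

**Lemma 1:** If the update of the $i$-th entry takes $\mathbf u\in\mathcal F_\epsilon$ to $\mathbf v$, then

$$
\mathbf v\in\mathcal C_i\qquad\text{and}\qquad f(\mathbf u)-f(\mathbf v)\ge\frac{\epsilon^2}2(u_i-v_i)^2 .
$$

*Proof:* Since $v_i=\max\{\epsilon,b/a\}$, the numbers $v_i-\epsilon$ and $g_i(\mathbf v)=av_i-b$ are nonnegative and at least one of them is zero. Hence $\mathbf v\in\mathcal C_i$. As $f$ is quadratic in the $i$-th entry, expansion at $\mathbf v$ gives

$$
f(\mathbf u)-f(\mathbf v)=g_i(\mathbf v)(u_i-v_i)+\frac a2(u_i-v_i)^2 .
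$$

Because $\mathbf v\in\mathcal C_i$, the first term equals $g_i(\mathbf v)(u_i-\epsilon)\ge0$. The inequality follows from $a\ge\epsilon^2$. □

### 3.2 Global Convergence of GSHALS Algorithm

The next theorem contains [4, Theorem 1], in which the update order is fixed.

**Theorem 1:** Let $\epsilon>0$ and $\mathbf z^{(0)}\in\mathcal F_\epsilon$, and let each round update every entry once by (2) or (3), in any order. Then $\{\mathbf z^{(l)}\}_{l=0}^\infty$ has a convergent subsequence, and every convergent subsequence has its limit in $\mathcal S_\epsilon$.

*Proof:* Put $f_0=f(\mathbf z^{(0)})$ and $s_l=\|\mathbf z^{(l)}-\mathbf z^{(l-1)}\|_2$. Adding the inequality of Lemma 1 over the $l$-th round gives $f(\mathbf z^{(l-1)})-f(\mathbf z^{(l)})\ge\epsilon^2s_l^2/2$. Since $f\ge0$, we have

$$
\sum_{l=1}^\infty s_l^2\le\frac{2f_0}{\epsilon^2}.\tag{6}
$$

Let $\mathbf v^{(l,i)}\in\mathcal C_i$ be the point just after the $i$-th entry is updated in the $l$-th round. Each of its entries agrees with the corresponding entry of $\mathbf z^{(l-1)}$ or of $\mathbf z^{(l)}$, so

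$$
\|\mathbf z^{(l)}-\mathbf v^{(l,i)}\|_2\le s_l\to0\qquad(l\to\infty).\tag{7}
$$

The limit of a convergent subsequence of $\{\mathbf z^{(l)}\}$ is thus a limit of points of the closed set $\mathcal C_i$, for every $i$. By (4), it belongs to $\mathcal S_\epsilon$.

Finally, every $\mathbf z^{(l)}=(\mathbf W,\mathbf H)$ satisfies $\frac12\|\mathbf X-\mathbf W\mathbf H^{\mathrm T}\|_{\mathrm F}^2\le f(\mathbf z^{(l)})\le f_0$. Hence, for all $m,n,k$,

$$
\epsilon\max\{W_{mk},H_{nk}\}\le(\mathbf W\mathbf H^{\mathrm T})_{mn}\le X_{mn}+\sqrt{2f_0}.\tag{8}
$$

The sequence is therefore bounded and has a convergent subsequence. □

Three steps common to the approaches of Sect. 2.2 are absent from this proof: showing that the updates solve subproblems, showing that a limit point solves them too, and deriving stationarity from optimality. Membership in $\mathcal C_i$ is in fact equivalent to optimality in the $i$-th entry, but neither implication is used. We also never apply the algorithm to a limit point, so continuity of the update and strict descent outside $\mathcal S_\epsilon$ play no role. Of the closest argument [10], [11], only the summation (6) and its consequence (7) remain. The results in [6], [10], [11] cover many more problems, of course. The saving here comes from the explicit form (5).

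The case of a varying update order was left as a future problem in [4]. Our proof covers it with no additional step when each entry is updated once per round. Such orders are also permitted in the general theory; see [7, Sect. 4.2] and [11].

### 3.3 Finite Termination of GSHALS Algorithm

For constants $\delta_1,\delta_2>0$, the stopping condition [4, (37)–(40)], tested after each round, requires for all $i$ that

$$
g_i(\mathbf z)\ge-\delta_1,\qquad\text{and}\qquad z_i-\epsilon\le\delta_2\ \text{ if }\ g_i(\mathbf z)>\delta_1.\tag{9}
$$

Theorem 2 of [4], whose proof is omitted there, states that (9) is met after finitely many rounds. The estimates above give this with a bound. We use the familiar method of comparing a derivative at the end of a round with its value just after the update, as in [11], [14]. Put

$$
B=\frac{\max_{m,n}X_{mn}+\sqrt{2f_0}}{\epsilon},\qquad
\Lambda=\max_{i}\ \max_{\mathbf z\in[\epsilon,B]^P}\|\nabla g_i(\mathbf z)\|_2 .
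$$

The constant $\Lambda$ is finite because each $g_i$ is a polynomial, and it is positive by (5).

**Theorem 2:** Under the assumptions of Theorem 1, and for any $\delta_1,\delta_2>0$, the number of $l\ge1$ for which $\mathbf z^{(l)}$ violates (9) is at most $2\Lambda^2f_0/(\epsilon\delta_1)^2$. In particular, the algorithm with the stopping condition (9) stops within $1+2\Lambda^2f_0/(\epsilon\delta_1)^2$ rounds.

*Proof:* By (6), at most $2\Lambda^2f_0/(\epsilon\delta_1)^2$ indices $l$ satisfy $s_l>\delta_1/\Lambda$. Take any other $l\ge1$ and any $i$. By (8), the box $[\epsilon,B]^P$ contains $\mathbf z^{(l-1)}$ and $\mathbf z^{(l)}$, and hence also $\mathbf v=\mathbf v^{(l,i)}$. The mean value theorem and (7) give

$$
|g_i(\mathbf z^{(l)})-g_i(\mathbf v)|\le\Lambda s_l\le\delta_1 .
$$

Since $g_i(\mathbf v)\ge0$, we obtain $g_i(\mathbf z^{(l)})\ge-\delta_1$. If $g_i(\mathbf z^{(l)})>\delta_1$, then $g_i(\mathbf v)>0$, and $\mathbf v\in\mathcal C_i$ forces $z_i^{(l)}=v_i=\epsilon$. Thus $\mathbf z^{(l)}$ satisfies (9). □

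The bound does not depend on $\delta_2$. This is consistent with the experiments in [4, Sect. 4.1], where $\delta_2$ had little effect on the computational cost.

## 4. Conclusion

We have proved the global convergence theorem of Kimura and Takahashi from the observation that each update lands in one of the closed sets that define stationarity. The proof applies for every $\epsilon>0$, every feasible initial solution and every choice of orders in which each entry is updated once per round. It also yields a bound on the number of rounds before termination. Like the original theorem, Theorem 1 concerns limit points, and it asserts nothing about convergence of the whole sequence or about the case $\epsilon=0$.
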